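# The worst-case gain margin of phase-locked Kuramoto oscillators driven by a pacemaker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retuning is studied for a connected, symmetrically coupled network of non-identical Kuramoto oscillators that is locked to a pacemaker with phase error at most $\varepsilon<\pi/4$. We prove that the network locks again, exponentially fast, whenever each pacemaker gain is multiplied by a factor $m$ with $m>\tan\varepsilon$ and $m\cos3\varepsilon+\sin\varepsilon>0$. This holds for every size, topology and coupling strength. If either inequality is strictly reversed, some network of at most four oscillators is left with no locked state. Hence $\pi/6$ is the largest error for which a stronger pacemaker never destroys locking. Local coupling has no such margin. For fixed $\kappa\ne1$ and $\varepsilon\to0$, the smallest network that loses all stable locked states when every coupling is multiplied by $\kappa$ has asymptotically $3\pi\kappa^3/(|\kappa^2-1|\varepsilon^3)$ oscillators. If links may be strengthened individually, the number is $\pi/\varepsilon+O(1)$.

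## I. Introduction

The Kuramoto model [1] is a standard description of synchronization among oscillators with different natural frequencies. For general topologies, the authors in [2], [3] gave tests for phase locking based on the Laplacian pseudoinverse and on cutset projections. The authors in [4] bounded the deviation from a nominal locked state under disturbances. These conditions depend on the graph, and the tests in [2], [3] concern states in which every link has a phase difference below $\pi/2$. Stable states with longer links also exist and were analyzed in [5], [6].

Networks driven by a pacemaker were studied by Wang and Doyle [7]. When all phases stay within $\varepsilon<\pi/4$ of the pacemaker, they bounded the rate of phase locking from below by
$$\lambda_{\min}\big(\cos\varepsilon\,G+\cos2\varepsilon\,L\big),$$
where $G$ is the diagonal matrix of pacemaker gains and $L$ is the coupling Laplacian. They concluded that in this range a stronger pacemaker and stronger local coupling are both beneficial. That comparison keeps $\varepsilon$ fixed, although retuning moves the locked state. Their trapping theorem does control the phases, but it needs a large gain at every node. This leaves open whether a locked network stays locked when it is strengthened.

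Stronger interaction is known to be harmful at times. The authors in [8] showed that added capacity can destroy synchrony, a form of Braess's paradox, and a four-node example appears in [9]. The authors in [10] recently gave a first-order test for such links. In the other direction, the authors in [11] reported that stable states of a ring with equal couplings persist as the coupling grows. To our knowledge, it is not known how accurately a network must be locked for these effects to be excluded on every topology.

We answer this question for both kinds of strength considered in [7]. For the pacemaker, we find the exact worst-case gain margin, apart from its endpoints, and bound the rate inside it. The margin is unbounded above exactly when $\varepsilon\le\pi/6$, and it shrinks to a point as $\varepsilon\to\pi/4$. The new locked state may contain links longer than $\pi/2$, so its stability needs a new estimate. For local coupling, no positive error is safe for all networks, and we determine the size of the smallest counterexample asymptotically.

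## II. Problem formulation and model transformation

Let $\xi_i$ be the phase of node $i$ relative to the pacemaker, and let $\Omega_i$ be the difference between their natural frequencies. As in [7],
$$\dot\xi_i=\Omega_i-g_i\sin\xi_i-\sum_{j\neq i}a_{i,j}\sin(\xi_i-\xi_j),\qquad 1\le i\le N.\tag{1}$$

**Assumption 1.** The couplings satisfy $a_{i,j}=a_{j,i}\ge0$ and form a connected graph. The gains satisfy $g_i\ge0$, and at least one is positive.

An equilibrium is called a *locked state*, and $\|\xi\|_\infty$ is its *error*.

**Assumption 2.** Network (1) has a nominal locked state $\xi^*$ with $\|\xi^*\|_\infty\le\varepsilon$, where $0<\varepsilon<\pi/4$.

Both assumptions hold throughout. Write $\delta_{i,j}=\xi_i^*-\xi_j^*$. Any $\xi^*$, $g$ and $a$ determine $\Omega$ through (1), and our examples are specified in this way.

We now replace the strengths by $\hat g_i\geq0$ and $\hat a_{i,j}=\hat a_{j,i}\geq0$, keeping $\Omega$ fixed. The retuned network is the gradient system $\dot\xi=-\nabla V$ on $\mathbb R^N$, where
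$$V=-\sum_i(\Omega_i\xi_i+\hat g_i\cos\xi_i)-\sum_{i<j}\hat a_{i,j}\cos(\xi_i-\xi_j).$$
Eliminating $\Omega$ gives
$$\partial_iV=\hat g_i\sin\xi_i-g_i\sin\xi_i^*+\sum_{j\ne i}\big[\hat a_{i,j}\sin(\xi_i-\xi_j)-a_{i,j}\sin\delta_{i,j}\big].\tag{2}$$
The Hessian $H$ of $V$ satisfies
$$z^THz=\sum_i\hat g_i\cos\xi_i\,z_i^2+\sum_{i<j}\hat a_{i,j}\cos(\xi_i-\xi_j)(z_i-z_j)^2.\tag{3}$$

We say that the retuning *destroys locking* if the retuned network has no locked state with $H\succeq0$. In that case any remaining locked state is linearly unstable.

## III. The retuned pacemaker case

Here $\hat a_{i,j}=a_{i,j}$, except in Theorem 4. Put
$$R=\frac\pi2-2\varepsilon,\qquad c=\cos R=\sin2\varepsilon,\qquad\mathcal D=\{\xi:\|\xi-\xi^*\|_\infty<R\}.$$

### A. Conditions for retaining phase locking

**Theorem 1.** Suppose that every node satisfies either $\hat g_i=g_i=0$ or
$$\hat g_i\cos\varepsilon-g_i\sin\varepsilon>0\quad\text{and}\quad\hat g_i\cos3\varepsilon+g_i\sin\varepsilon>0.\tag{4}$$
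Then, for the retuned network:

1. $\mathcal D$ is positively invariant and contains exactly one locked state $\hat\xi$.
2. $\hat\xi$ is exponentially stable and attracts all of $\mathcal D$, including $\xi^*$.
3. $\|\hat\xi-\xi^*\|_\infty\le U<R$, where
$$U=\max_{i:\,\hat g_i>0}\left|\arcsin\Big(\frac{g_i}{\hat g_i}\sin\varepsilon\Big)-\varepsilon\right|.$$

The invariance rests on a sector property familiar from power systems (see [4]). The main difficulty is that the link cosines in (3) can be negative in $\mathcal D$. We compensate for them by adding multiples of the equilibrium equations, in the manner of Picone's identity. For $|x|<R$ define
$$\psi(x)=\cos x-c>0,\qquad f(x)=\frac{\sin x}{\psi(x)}.$$

**Lemma 1.** If $|x|,|y|<R$ and $|\delta|\le2\varepsilon$, then for all real $z_1,z_2$,
$$\begin{aligned}&\cos(\delta+x-y)(z_1-z_2)^2+\big[\sin(\delta+x-y)-\sin\delta\big]\big[f(x)z_1^2-f(y)z_2^2\big]\\&\qquad\ge\frac{\psi(x)\psi(y)}{\sin R}(z_1-z_2)^2.\end{aligned}\tag{5}$$

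*Proof.* Let $h=(x-y)/2$, $X=\cos\frac{x+y}2$ and $D=\cos h-cX$. Since $|h|+|x+y|/2<R$, we have $D>0$ and
$$X\ge\cos(R-|h|)=c\cos h+\sin R\,|\sin h|.\tag{6}$$
Using (6) and $|\delta+h|\le\pi/2-(R-|h|)$, we get
$$D\le\cos h-c\cos(R-|h|)=\sin R\,\sin(R-|h|)\le\sin R\,\cos(\delta+h).$$
Therefore
$$\mu\triangleq\frac{\cos(\delta+h)\,\psi(x)\psi(y)}{D}\ge\frac{\psi(x)\psi(y)}{\sin R}>0.$$

A direct calculation gives $f(x)-f(y)=2D\sin h/(\psi(x)\psi(y))$. Hence
$$\sin(\delta+2h)-\sin\delta=2\sin h\cos(\delta+h)=\mu\,[f(x)-f(y)].$$
We also have the identity
$$[f(x)-f(y)][f(x)z_1^2-f(y)z_2^2]=[f(x)z_1-f(y)z_2]^2-f(x)f(y)(z_1-z_2)^2.$$
So the left side of (5) is at least $[\cos(\delta+2h)-\mu f(x)f(y)](z_1-z_2)^2$. It suffices to show that this bracket is at least $\mu$.

Since $\sin x\sin y+\psi(x)\psi(y)=\cos2h-2cX\cos h+c^2$,
$$\begin{aligned}D\big[\cos(\delta+2h)-\mu f(x)f(y)-\mu\big]&=D\cos(\delta+2h)-\cos(\delta+h)\big(\cos2h-2cX\cos h+c^2\big)\\&=-\sin\delta\sin h+cX\cos\delta-c^2\cos(\delta+h)\\&=c\cos\delta\,(X-c\cos h)-\sin^2R\,\sin\delta\sin h.\end{aligned}$$
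The last expression is non-negative by (6), because $\cos\delta\ge\sin R$ and $|\sin\delta|\le c$. ∎

*Proof of Theorem 1.* We first prove invariance. Condition (4) says that
$$\sin(\varepsilon-R)=-\cos3\varepsilon<\frac{g_i}{\hat g_i}\sin\varepsilon<\cos\varepsilon=\sin(\varepsilon+R),$$
so $U<R$. For $\hat g_i>0$, let $q_i=g_i/\hat g_i$ and $\theta_i=\arcsin(q_i\sin\xi_i^*)$. The odd function $x\mapsto\arcsin(q_i\sin x)-x$ is monotone on $[-\varepsilon,\varepsilon]$, since its derivative has the sign of $q_i-1$. Thus $|\theta_i-\xi_i^*|\le U$.

Let $u=\xi-\xi^*$, fix $r\in[U,R)$, and suppose that $u_i=r=\|u\|_\infty$. With $h=(u_i-u_j)/2\in[0,r]$, the link terms in (2) equal
$$2a_{i,j}\sin h\cos(\delta_{i,j}+h)\ge0.$$
If $\hat g_i>0$, the pacemaker term is $\hat g_i(\sin\xi_i-\sin\theta_i)$, which is non-negative because $\theta_i\le\xi_i<\pi/2$. Otherwise it is zero. Hence $\dot u_i\le0$. Symmetrically, $\dot u_i\ge0$ when $u_i=-r$. Each cube $\|u\|_\infty\le r$ with $U\le r<R$ is therefore positively invariant, and so is $\mathcal D$.

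Next we bound $H$ at an arbitrary locked state $\xi\in\mathcal D$. Add $\sum_if(u_i)z_i^2\,\partial_iV=0$ to (3). Each link then contributes $a_{i,j}$ times the left side of (5), with $(x,y,\delta)=(u_i,u_j,\delta_{i,j})$. The pacemaker terms of node $i$ contribute $z_i^2$ times
$$\hat g_i\cos\xi_i+f(u_i)(\hat g_i\sin\xi_i-g_i\sin\xi_i^*)=\frac{\hat g_i\cos\xi_i^*\,(1-c\cos u_i)+(c\hat g_i-g_i)\sin\xi_i^*\sin u_i}{\psi(u_i)}.\tag{7}$$
Set $P_i=\hat g_i\cos\varepsilon$ and $Q_i=|c\hat g_i-g_i|\sin\varepsilon/\sin R$. Factoring the difference of squares gives $P_i^2-Q_i^2=\rho_i^2$, where
$$\rho_i=\frac{\sqrt{(\hat g_i\cos\varepsilon-g_i\sin\varepsilon)(\hat g_i\cos3\varepsilon+g_i\sin\varepsilon)}}{\cos2\varepsilon}.\tag{8}$$
Since $(1-c\cos u_i)^2=\psi(u_i)^2+\sin^2R\sin^2u_i$, the Cauchy–Schwarz inequality yields
$$P_i(1-c\cos u_i)\ge\rho_i\psi(u_i)+Q_i\sin R\,|\sin u_i|.$$
So (7) is at least $\rho_i$. Together with Lemma 1, this gives
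$$H\succeq\operatorname{diag}(\rho_1,\dots,\rho_N)+\frac{\psi(\|u\|_\infty)^2}{\sin R}\,L.\tag{9}$$
The right side is positive definite, because the graph is connected and some $\rho_i$ is positive. Hence every locked state in $\mathcal D$ is exponentially stable.

Finally, a solution starting in $\mathcal D$ stays in a compact subset of $\mathcal D$. As the system is a gradient system, the solution accumulates at a locked state. That state is asymptotically stable, so the solution converges to it. The basins of the locked states thus partition the connected set $\mathcal D$ into open sets, and there is exactly one such state. It lies in the invariant cube $\|u\|_\infty\le U$. ∎

**Remark 1.** For $\hat g_i=m_ig_i$, condition (4) reads
$$\tan\varepsilon<m_i<M(\varepsilon),\qquad M(\varepsilon)=\begin{cases}\infty,&\varepsilon\le\pi/6,\\[2pt]\dfrac{\sin\varepsilon}{|\cos3\varepsilon|},&\pi/6<\varepsilon<\pi/4.\end{cases}\tag{10}$$
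The factors may differ from node to node. When $\varepsilon<\pi/6$, condition (4) also allows further nodes to be connected to the pacemaker with arbitrary gains.

**Remark 2.** The error bound $\varepsilon+U$ is attained. Take two nodes with $\xi^*=(-\varepsilon,\varepsilon)$ and $g_2=0$, and multiply $g_1$ by $m\in(1,M(\varepsilon))$. Both phases increase by $U$, so the error becomes $2\varepsilon-\arcsin(\sin\varepsilon/m)$. A stronger pacemaker can therefore nearly double the error.

Now join node 2 by a weak link to the corresponding node of a copy with all phases negated. By the implicit function theorem, the retuned phase difference across this link is close to $2\varepsilon+2U$. For $\varepsilon=\pi/6$ and large $m$ it is close to $2\pi/3$, so negative cosines do occur in (3) at $\hat\xi$.

### B. A bound on the exponential rate after retuning

**Theorem 2.** Under the conditions of Theorem 1, every solution starting in $\mathcal D$ satisfies $\|\xi(t)-\hat\xi\|_2\le Ce^{-\alpha t}$, where
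$$\alpha=\lambda_{\min}\left(\operatorname{diag}(\rho_1,\dots,\rho_N)+\frac{(\cos U-\sin2\varepsilon)^2}{\cos2\varepsilon}\,L\right)>0.$$
Here $\rho_i$ is given by (8), and $C$ may depend on the network and the initial state.

*Proof.* By (9), $H(\hat\xi)\succeq\alpha I$. So $d=\|\xi-\hat\xi\|_2$ satisfies $\dot d\le-\alpha d+C'd^2$ for some constant $C'$. Since $d\to0$, it eventually decays at rate at least $\alpha/2$ and is integrable. Gronwall's inequality then gives $d(t)\le d(0)\exp(C'\int_0^\infty d)\,e^{-\alpha t}$. ∎

### C. Sharpness of the conditions

**Theorem 3.** Let all gains be multiplied by the same factor $m>0$.

1. If $m<\tan\varepsilon$, there is a two-node network with nominal error $\varepsilon$ that has no locked state after retuning.
2. If $m\cos3\varepsilon+\sin\varepsilon<0$, there is a four-node chain with the same property.

*Proof.* Angles are taken modulo $2\pi$.

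1) Choose $\xi^*=(\varepsilon,-\varepsilon)$, $g_1=g_2=1$ and $a_{1,2}=a=m\sin\varepsilon/(2\cos2\varepsilon)$. Then $\Omega_1=-\Omega_2=\sin\varepsilon+a\sin2\varepsilon$.

The function $F(x)=m\sin x+a\sin2x$ attains its maximum in $[0,\pi/2]$, where it is concave. Since $F'(\pi/2-\varepsilon)=0$,
$$\max F=m\cos\varepsilon+a\sin2\varepsilon<\Omega_1.$$
At a locked state, adding the two equations gives $\sin\xi_1+\sin\xi_2=0$. So $\xi_2=-\xi_1$ or $\xi_2=\xi_1+\pi$. The first equation then gives $\Omega_1=F(\xi_1)$ or $\Omega_1=m\sin\xi_1\le F(\pi/2)$, respectively. Both are impossible.

2) Choose
$$\xi^*=(-\varepsilon,\varepsilon,-\varepsilon,\varepsilon),\quad a_{1,2}=a_{2,3}=1,\quad a_{3,4}=g_1=g_4=K,\quad g_2=g_3=0.$$
By (2), a locked state satisfies, for some $J$ with $|J|\le1-c$,
$$\begin{gathered}\sin(\xi_2-\xi_1)=c+J,\qquad\sin(\xi_2-\xi_3)=c-J,\\\sin(\xi_4-\xi_3)=c+J/K,\qquad m\sin\xi_4=-m\sin\xi_1=\sin\varepsilon-J/K.\end{gathered}\tag{11}$$
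Suppose that solutions exist for arbitrarily large $K$, and let $\xi$ be a limit point as $K\to\infty$.

The sum of the first two equations gives $|\cos\frac{\xi_3-\xi_1}{2}|\ge c$, so $\xi_3-\xi_1\in[-2R,2R]$. The third gives $\xi_4-\xi_3=\pi/2\pm R$. Hence
$$\xi_4-\xi_1\in\Big[\frac\pi2-3R,\ \frac\pi2+3R\Big]=[6\varepsilon-\pi,\ 2\pi-6\varepsilon].\tag{12}$$
The last equations in (11) give $\xi_4-\xi_1\in\{2\theta,\pi,2\pi-2\theta\}$, where $\theta=\arcsin(\sin\varepsilon/m)$. The hypothesis on $m$ means that $0<2\theta<6\varepsilon-\pi$. So the interval in (12) lies in $(2\theta,\pi)$ and contains none of these three values. Thus no locked state exists when $K$ is large. ∎

Unequal weights and undriven nodes are not essential to the loss of stable locking. The next proof combines the replacement of nodes by cliques, as in [12], with the Hessian test vectors used in [13].

**Theorem 4.** Let $m,\kappa>0$. Suppose that the retuning $\hat g_i=mg_i$, $\hat a_{i,j}=\kappa a_{i,j}$ destroys locking in some network with nominal error at most $\varepsilon$. Then it does so in a larger network with the same nominal error, in which every $a_{i,j}$ is $0$ or $1$ and all gains are equal.

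*Proof.* Fix $\xi^*$. By compactness of the torus, the set of $(g,a)$ for which locking is destroyed is open. After a small perturbation and a rescaling of time, we may therefore assume that all $g_i$ are positive integers and all $a_{i,j}$ are integers.

For large $n$, replace node $i$ by a clique $\mathcal C_i$ of $ng_i$ nodes with unit links. Give each of these nodes gain $1/n$ and nominal phase $\xi_i^*$. Join $\mathcal C_i$ to $\mathcal C_j$ by $a_{i,j}$ distinct unit links. Suppose that, for infinitely many $n$, the retuned network has a locked state with $H\succeq0$.

Write $Z_i=\sum_{k\in\mathcal C_i}e^{\sqrt{-1}\,\xi_k}$ and $\phi_i=\arg Z_i$. Apply (3) to the two vectors equal to $\cos\xi_k$ and to $\sin\xi_k$ on $\mathcal C_i$ and zero elsewhere, and add the results. The pacemaker and the external links contribute $O(1)$, so
$$-O(1)\le\sum_{k,l\in\mathcal C_i}\big[\cos(\xi_k-\xi_l)-\cos^2(\xi_k-\xi_l)\big]\le|Z_i|^2-\tfrac12(ng_i)^2.$$
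The second inequality uses $\sum_{k,l}\cos2(\xi_k-\xi_l)\ge0$. Thus $|Z_i|\ge n/2$ for large $n$.

For $k\in\mathcal C_i$, the conditions $\partial_kV=0$ and $H_{k,k}\ge0$ give
$$|Z_i|\sin(\xi_k-\phi_i)=O(1),\qquad|Z_i|\cos(\xi_k-\phi_i)\ge-O(1).$$
Hence $\xi_k=\phi_i+O(1/n)$ modulo $2\pi$, uniformly in $k$.

Now sum (2) over each clique, and apply (3) to vectors that are constant on cliques. The internal links drop out of both expressions. So any limit point of $(\phi_1,\dots,\phi_N)$ is a locked state of the retuned $N$-node network with $H\succeq0$, a contradiction. ∎

**Remark 3.** Theorems 1, 3 and 4 show that neither end of (10) can be moved, even for unit couplings and a uniform pacemaker. We make no claim when $m$ equals an endpoint. Both ends tend to $1$ as $\varepsilon\to\pi/4$. So for every $m\neq1$, some network locked within the range $\varepsilon<\pi/4$ of [7] loses all its locked states. This does not contradict the rate bound in [7], which assumes that the phases remain in that range.

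## IV. The retuned local coupling case

In this section $\hat g_i=g_i$. Retuning a link changes the phase difference that it needs in order to carry its nominal flow, and these changes can accumulate along a path. We first bound the accumulation and then show that the bound is asymptotically attained.

### A. A condition for retaining a stable locked state

**Theorem 5.** Suppose that no link is deleted, and that
$$s_{i,j}=\arcsin\big(a_{i,j}\sin\delta_{i,j}/\hat a_{i,j}\big)$$
is defined on every link of the retuned network. Let $\lambda\ge0$, $\eta>0$ and $b$ satisfy
$$|s_{i,j}-\lambda\delta_{i,j}|\le\eta\ \text{ on every link},\qquad b>\max\{(1+\lambda)\varepsilon,\ 4\lambda\varepsilon+\eta\}.$$
If $N\eta<\pi-3b$, then the retuned network has a Lyapunov stable locked state.

*Proof.* We use a flow balance across cuts, related to the argument in [14]. Put $v=\xi-\lambda\xi^*$, and let $\xi$ minimize $V$ on the compact set
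$$\mathcal S=\{\xi:\ \max(0,v_1,\dots,v_N)-\min(0,v_1,\dots,v_N)\le\pi-b\}.$$

We claim that if $v_k>b$, then some $v_j$ lies in $[v_k-\eta,v_k)$. Suppose not, and let $I=\{i:v_i\ge v_k\}$. For a link from $i\in I$ to $j\notin I$, we have $\eta<v_i-v_j\le\pi-b$. This implies $s_{i,j}<\xi_i-\xi_j<\pi-s_{i,j}$. Likewise, $\varepsilon<\xi_i<\pi-\varepsilon$ for $i\in I$. Therefore
$$\sum_{i\in I}\partial_iV=\sum_{i\in I}g_i(\sin\xi_i-\sin\xi_i^*)+\sum_{i\in I,\,j\notin I}\hat a_{i,j}\big[\sin(\xi_i-\xi_j)-\sin s_{i,j}\big]>0,$$
where the last sum runs over links. The inequality is strict because either a link leaves $I$, or $I$ contains every node and hence a driven one. Lowering the phases in $I$ slightly keeps $\xi$ in $\mathcal S$ and decreases $V$. This contradiction proves the claim.

Let $n_+$ and $n_-$ count the nodes with $v_i>b$ and $v_i<-b$. Applying the claim repeatedly gives $\max_iv_i\le b+n_+\eta$. By symmetry, $\min_iv_i\ge-b-n_-\eta$. Since $2b+N\eta<\pi-b$, the minimizer lies in the interior of $\mathcal S$, so it is a local minimum of $V$. A local minimum of a real-analytic function is a Lyapunov stable equilibrium of its gradient flow [15]. ∎

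### B. The smallest networks that lose phase locking

Consider networks with nominal error at most $\varepsilon$. Let $N_\kappa(\varepsilon)$ be the smallest size at which multiplying all couplings by $\kappa$ can destroy locking. Let $N_+(\varepsilon)$ be the corresponding size when any $\hat a_{i,j}\ge a_{i,j}$ is allowed, including new links.

**Theorem 6.**

1. For fixed $\kappa>0$ with $\kappa\ne1$, as $\varepsilon\to0$,
$$N_\kappa(\varepsilon)=\frac{3\pi\kappa^3}{|\kappa^2-1|\,\varepsilon^3}\,\big(1+O(\varepsilon)\big).$$
2. For every $0<\varepsilon<\pi/4$,
$$\frac\pi\varepsilon-9\le N_+(\varepsilon)\le\frac\pi\varepsilon+4.$$

*Proof.* We first prove the lower bounds.

1) For $|x|\le2\varepsilon$ and small $\varepsilon$,
$$s(x)\triangleq\arcsin\frac{\sin x}\kappa=\frac x\kappa-\beta x^3+O(\varepsilon^5),\qquad\beta=\frac{\kappa^2-1}{6\kappa^3}.$$
Take $\lambda=1/\kappa-3\beta\varepsilon^2$. The scaled Chebyshev polynomial $x^3-3\varepsilon^2x$ has modulus at most $2\varepsilon^3$ on $[-2\varepsilon,2\varepsilon]$. So Theorem 5 applies with $\eta=2|\beta|\varepsilon^3+O(\varepsilon^5)$ and $b=O(\varepsilon)$. It gives $N_\kappa(\varepsilon)\ge(\pi-3b)/\eta$, which is the required bound.

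2) Here $s_{i,j}$ lies between $0$ and $\delta_{i,j}$. So Theorem 5 applies with $\lambda=1/2$, $\eta=\varepsilon$ and any $b>3\varepsilon$. Letting $b\downarrow3\varepsilon$ gives $N_+(\varepsilon)\ge\pi/\varepsilon-9$.

Both upper bounds use a ring of $N=pn+2$ nodes, with $g_1=1$ and all other gains zero. Nodes $1,\dots,N-1$ form a chain with links of strength $K$. Their nominal phases repeat a pattern of period $p$ that starts with $-\varepsilon$. Node $N$ has nominal phase $\varepsilon$ and is joined to nodes $1$ and $N-1$ by unit links. The retuning multiplies these two links by $\kappa_0$, and the chain link $(j,j+1)$ by a $p$-periodic factor $\kappa_j$.

Suppose that locked states with $H\succeq0$ exist for arbitrarily large $K$. Sum (2) over $\{j+1,\dots,N-1\}$, and apply (3) to the indicator vector of this set. We obtain
$$\kappa_j\sin(\xi_{j+1}-\xi_j)=\sin\delta_{j+1,j}+O(1/K),\qquad\cos(\xi_{j+1}-\xi_j)\ge-O(1/K).$$
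Hence $\xi_{N-1}-\xi_1\to n\tau$ modulo $2\pi$, where
$$\tau=\sum_{j=1}^p\arcsin\frac{\sin\delta_{j+1,j}}{\kappa_j}.$$
The equation of node $N$ is $\kappa_0[\sin(\xi_N-\xi_1)+\sin(\xi_N-\xi_{N-1})]=2\sin2\varepsilon$. In the limit it forces
$$\kappa_0\,|\cos(n\tau/2)|\ge\sin2\varepsilon.\tag{13}$$
So locking is destroyed for large $K$ whenever (13) fails.

1) Use the pattern $(-\varepsilon,0,\varepsilon)$, with all factors equal to $\kappa$. Then
$$\tau=2s(\varepsilon)-s(2\varepsilon)=6\beta\varepsilon^3+O(\varepsilon^5).$$
For $n=\lceil\pi/|\tau|\rceil$, the left side of (13) is at most $\kappa|\tau|/2=O(\varepsilon^3)$, so (13) fails for small $\varepsilon$. The size is $N=3n+2=\frac{\pi}{2|\beta|\varepsilon^3}(1+O(\varepsilon^2))$.

2) Use the pattern $(-\varepsilon,\varepsilon)$. Multiply the chain links with $\delta_{j+1,j}=-2\varepsilon$ by $\kappa\ge1$, and leave all other links unchanged. Then $\tau=2\varepsilon-\arcsin(\sin2\varepsilon/\kappa)$, which takes every value in $[0,2\varepsilon)$. Take $n=\lfloor\pi/(2\varepsilon)\rfloor+1$, and choose $\kappa$ so that $n\tau=\pi$. Then (13) fails, and $N=2n+2\le\pi/\varepsilon+4$. ∎

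**Remark 4.** The function $N_\kappa(\varepsilon)$ is non-increasing in $\varepsilon$, so it is finite for every $\varepsilon\in(0,\pi/4)$ and $\kappa\ne1$. An arbitrarily small uniform increase of the coupling can therefore destroy locking in some network with arbitrarily small error. By Theorem 4, this also happens with unit couplings and a uniform pacemaker. The rings above have unequal couplings, so they lie outside the setting of [11].

## V. Numerical examples

The table gives rounded values of the margin (10).

| Nominal error $\varepsilon$ | $15^\circ$ | $30^\circ$ | $32^\circ$ | $36^\circ$ | $40^\circ$ | $44^\circ$ |
|---|---|---|---|---|---|---|
| Lower end $\tan\varepsilon$ | 0.27 | 0.58 | 0.62 | 0.73 | 0.84 | 0.97 |
| Upper end $M(\varepsilon)$ | $\infty$ | $\infty$ | 5.07 | 1.90 | 1.29 | 1.04 |

Loss of locking can occur with moderate parameters, as the following hand calculation shows. Take the chain in Theorem 3 with $K=1$ and $\varepsilon=40^\circ$, and double both gains.

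In (11) we have $|J|\le1-\sin80^\circ<0.016$, so all three link sines exceed $\cos15^\circ$. Each link angle is then within $15^\circ$ of $90^\circ$, which gives $\xi_4-\xi_1\in[45^\circ,135^\circ]$. On the other hand,
$$0<\sin\xi_4=-\sin\xi_1<0.33<\sin20^\circ,$$
so $\xi_4-\xi_1$ is either $180^\circ$ or within $40^\circ$ of zero. The chain is stably locked at unit gain and has no locked state at twice that gain.

## VI. Conclusions

We have determined how far a symmetric, connected Kuramoto network with locking error at most $\varepsilon<\pi/4$ can be retuned in the worst case. Pacemaker gains may be multiplied independently by any factors strictly between $\tan\varepsilon$ and $M(\varepsilon)$, and neither end of this interval can be moved. Strengthening the pacemaker preserves locking on every network exactly when $\varepsilon\le\pi/6$. For local coupling, any guarantee based on the error must also involve the network size. The critical size has order $\varepsilon^{-3}$ for a fixed uniform factor and order $\varepsilon^{-1}$ for individual increases, and both leading constants are given by Theorem 6.
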